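# SUFFICIENT OPTIMALITY CONDITIONS WITH A CURVATURE TERM FOR THE MOREAU-YOSIDA REGULARIZATION OF SEMILINEAR ELLIPTIC CONTROL PROBLEMS, UNIFORM IN THE REGULARIZATION PARAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Moreau-Yosida regularization of a semilinear elliptic control problem with pointwise control and state constraints in dimension two or three. We impose a linearized Slater condition and a second order condition at a stationary point of the unregularized problem. For all large parameters, the regularized problem then has exactly one stationary point in a fixed $L^2$-neighborhood, and quadratic growth holds there with a constant independent of the parameter. The second order condition is required for every Lagrange multiplier, but only on a subspace. It includes a curvature term from the interior region where the data are smooth, so the Hessian of the Lagrangian may be indefinite even on that subspace. If the contact set lies in this region and is separated from the active control constraints, and if strict complementarity and a nondegeneracy condition hold, the conclusion is equivalent to quadratic growth for the unregularized problem.

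**MSC:** 49K20, 49K40, 49M20

**keywords:** Optimal control, semilinear elliptic equation, state constraints, Moreau-Yosida approximation, uniform quadratic growth, inner variations

## 1 Introduction

The subject of this paper is the optimal control problem

$$
\left.\begin{aligned}
\min\quad &J(y,u):=\tfrac12\|y-y_d\|_{L^2(\Omega)}^2+\tfrac\nu2\|u\|_{L^2(\Omega)}^2\\
&Ay+d(x,y)=u\ \text{ in }\Omega,\qquad \partial_{n_A}y=0\ \text{ on }\Gamma,\\
&u_a\le u\le u_b\ \text{ a.e. in }\Omega,\qquad y\ge y_c\ \text{ in }\bar\Omega,
\end{aligned}\right\}\tag{P}
$$

and its Moreau-Yosida regularization in the sense of Ito and Kunisch [11]. Let $G$ be the control-to-state operator, $U_{ad}$ the set of controls within the bounds, and $f(u):=J(G(u),u)$. The regularized problem is

$$
\min_{u\in U_{ad}} f_\gamma(u):=f(u)+\frac\gamma2\int_\Omega\big((y_c-G(u))_+\big)^2dx. \tag{P$_\gamma$}
$$

Both problems are nonconvex, and $f_\gamma$ is not twice differentiable. Krumbiegel, Neitzel and Rösch [14, Theorem 5] proved quadratic growth at a stationary point $\bar u_\gamma$ of (P$_\gamma$), with state $\bar y_\gamma$ and adjoint state $\bar p_\gamma$, provided that for some $\alpha>0$

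$$
\int_\Omega\big(1-\bar p_\gamma d_{yy}(x,\bar y_\gamma)\big)(G'(\bar u_\gamma)h)^2+\nu h^2\,dx\ge\alpha\|h\|_{L^2(\Omega)}^2\quad\forall h\in L^2(\Omega). \tag{1}
$$

They obtain (1) for large $\gamma$ if the dual variables of (P) are unique and the Hessian of its Lagrangian is coercive on all of $L^2(\Omega)$, see [14, Corollary 3] and [15]. Karl, Neitzel and Wachsmuth [12] build on these results in their treatment of local uniqueness for augmented Lagrange subproblems.

Condition (1) makes no use of the convexity of the penalty, and much less is needed for (P) itself. Positivity of the Hessian on a critical cone suffices by Casas, de los Reyes and Tröltzsch [5]. Moreover, infinitely many constraints can produce curvature that compensates for negative directions of the Hessian. This effect was described by Kawasaki [13]. We refer to [3, 8] for the abstract theory and to [2] for ordinary differential equations. These results do not say whether the curvature survives regularization, uniformly in $\gamma$.

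We show that it does. Under a linearized Slater condition and a second order condition with curvature at $\bar u$ (Assumption 3), Theorem 2 gives $\beta,\delta>0$ such that, for all large $\gamma$,

$$
f_\gamma(u)\ge f_\gamma(\bar u_\gamma)+\beta\|u-\bar u_\gamma\|_{L^2(\Omega)}^2\quad\forall u\in B_\delta:=\{u\in U_{ad}:\|u-\bar u\|_{L^2(\Omega)}\le\delta\}, \tag{2}
$$

where $\bar u_\gamma$ is the only stationary point of (P$_\gamma$) in $B_\delta$. Multipliers may be nonunique, and both kinds of constraints may be active at the same place. Under additional hypotheses on the active sets (Assumption 4), Theorem 3 shows that the result is sharp: its conclusion holds if and only if (P) has quadratic growth at $\bar u$. Section 6 gives an example in which (2) holds and (1) fails for all large $\gamma$.

The main tool is the classical one of inner variations. A deformation of the domain preserves $U_{ad}$ and changes the penalty only through a Jacobian. This yields a lower bound for the second order remainder of the penalty at any ratio between $\gamma$ and the size of the perturbation. Some terms in this bound are not weakly continuous, but together with the Tikhonov term they form a complete square.

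## 2 Assumptions and preliminary results

We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, and $\langle\lambda,\psi\rangle=\int\psi\,d\lambda$ for measures on $\bar\Omega$. Further, $s_-=\max\{0,-s\}$, and $\Pi$ is the projection onto $[u_a,u_b]$. The following assumption holds throughout. It is that of [14], except that $y_c$ is continuous, so that it can be integrated against measures.

**Assumption 1.**

- *$\Omega\subset\mathbb R^N$, $N\in\{2,3\}$, is a bounded domain with boundary $\Gamma$, and is convex or of class $C^{1,1}$. We have $y_d\in L^2(\Omega)$, $y_c\in C(\bar\Omega)$, and real numbers $u_a<u_b$, $\nu>0$.*
- *$Ay=-\sum_{i,j}\partial_j(a_{ij}\partial_iy)$ has coefficients in $C^{0,1}(\bar\Omega)$ and ellipticity constant $\theta>0$. Its bilinear form is $a(\psi,\varphi)=\int_\Omega\sum a_{ij}\partial_i\psi\,\partial_j\varphi\,dx$.*
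- *$d(x,y)$ is measurable in $x$ and $C^2$ in $y$. The functions $d,d_y,d_{yy}$ are bounded at $y=0$, and $d_{yy}$ is locally Lipschitz in $y$, uniformly in $x$. Moreover $d_y\ge0$, and $d_y>0$ on $E_\Omega\times\mathbb R$ for a set $E_\Omega$ of positive measure.*

The next theorem collects standard facts, see [4, 12, 16].

**Theorem 1.** *The operator $G:L^2(\Omega)\to H^1(\Omega)\cap C(\bar\Omega)$ is of class $C^2$ and maps weakly convergent sequences to uniformly convergent ones. The function $z_h=G'(u)h$ solves $Az_h+d_y(x,G(u))z_h=h$ with $\partial_{n_A}z_h=0$. The operator $G'(u):L^2(\Omega)\to C(\bar\Omega)$ is compact.*

We also use the interior $H^k$ and $W^{k,s}$ estimates for $A$ from [9, Chapters 8 and 9].

One notation will serve for the optimality systems of both problems. With $u\in U_{ad}$ and a finite measure $\lambda\ge0$ on $\bar\Omega$ we associate

$$
y=G(u),\quad g=y-y_c,\quad p=G'(u)^*(y-y_d-\lambda),\quad \zeta=p+\nu u,\quad q=d_y(\cdot,y)p-y+y_d .
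$$

Here $p,\zeta,q\in L^2(\Omega)$, and the definition of $p$ gives

$$
-\langle\lambda,\psi\rangle=(q,\psi)+(p,A\psi)\quad\text{for all }\psi\in H^2(\Omega)\text{ with compact support in }\Omega. \tag{3}
$$

We call $(u,\lambda)$ a *stationary pair* if

$$
(\zeta,v-u)\ge0\quad\forall v\in U_{ad}. \tag{4}
$$

Then $u=\Pi(-p/\nu)$, and $\zeta(v-u)\ge0$ a.e. for every $v\in U_{ad}$. The Hessian of the Lagrangian is

$$
Q_{u,\lambda}(h)=\int_\Omega\big(1-p\,d_{yy}(x,y)\big)z_h^2+\nu h^2\,dx .
$$

The $H^1$-regularity of optimal controls is known, cf. [6, 7]. We need it with a uniform bound.

**Lemma 1.** *Every stationary pair satisfies $u\in H^1(\Omega)$, $\zeta\nabla u=0$ a.e., and*

$$
\nu\theta\|\nabla u\|^2\le\max\{|u_a|,|u_b|\}\big(\|q\|_{L^1(\Omega)}+\lambda(\bar\Omega)\big).
$$

*Proof.* If $\lambda\in L^2(\Omega)$, then $p\in H^1(\Omega)$ and $a(\psi,p)=-(q+\lambda,\psi)$ for all $\psi\in H^1(\Omega)$. For $\psi=\Pi(-p/\nu)$ we have $a(\psi,p)=-\nu a(\psi,\psi)$, which gives the estimate for $\Pi(-p/\nu)$.

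In general, keep $y$ fixed and approximate $\lambda$ weakly-$*$ by nonnegative $L^2$-functions of the same mass. The adjoint states converge in $L^2(\Omega)$ since $G'(u)$ is compact, so the estimate passes to $u=\Pi(-p/\nu)$. Finally, $u\in\{u_a,u_b\}$ where $\zeta\ne0$, and $\nabla u=0$ a.e. on level sets of $u$. $\square$

We say that stationary pairs $(u_k,\lambda_k)$ *converge* to $(u,\lambda)$ if $u_k\to u$ in $L^2(\Omega)$ and $\lambda_k\overset*\rightharpoonup\lambda$. By Theorem 1, $y_k$ then converges uniformly and $p_k,\zeta_k,q_k$ converge in $L^2(\Omega)$. In particular, the limit is a stationary pair. By Lemma 1, $u_k\rightharpoonup u$ in $H^1(\Omega)$.

**Lemma 2.** *Let stationary pairs $(u_k,\lambda_k)$ converge to $(u,\lambda)$, let $0<t_k\to0$ and $h_k\rightharpoonup h$ in $L^2(\Omega)$, and put*

$$
z_k=\big(G(u_k+t_kh_k)-y_k\big)/t_k. \tag{5}
$$

*Then $z_k$ is bounded in $H^1(\Omega)$, $z_k\to z_h=G'(u)h$ uniformly, and*

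$$
f(u_k+t_kh_k)-f(u_k)=t_k(\zeta_k,h_k)+t_k\langle\lambda_k,z_k\rangle+\frac{t_k^2}2\Big(Q_{u,\lambda}(h)+\nu\|h_k\|^2-\nu\|h\|^2+o(1)\Big).
$$

*Proof.* The assertions on $z_k=\int_0^1G'(u_k+st_kh_k)h_k\,ds$ follow from Theorem 1. The state equations give $z_k=G'(u_k)(h_k-t_ke_k)$ with

$$
e_k=z_k^2\int_0^1(1-s)\,d_{yy}(\cdot,y_k+st_kz_k)\,ds\to\tfrac12d_{yy}(\cdot,y)z_h^2\quad\text{in }L^\infty(\Omega).
$$

Hence $(y_k-y_d,z_k)=(p_k,h_k-t_ke_k)+\langle\lambda_k,z_k\rangle$. Insert this into the exact expansion of the quadratic functional $J$. $\square$

We now fix a feasible control $\bar u$ of (P), with state $\bar y$, gap $\bar g=\bar y-y_c\ge0$ and contact set $K=\{\bar g=0\}$. The set $\Lambda$ of Lagrange multipliers consists of all $\mu$ such that $(\bar u,\mu)$ is a stationary pair and $\operatorname{supp}\mu\subset K$. For $\mu\in\Lambda$ we write $\bar p,\bar\zeta,\bar q$ for the associated functions, and $Q_\mu=Q_{\bar u,\mu}$.

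**Assumption 2.** *The set $\Lambda$ is nonempty, and there are $u_0\in U_{ad}$ and $\tau>0$ with $\bar g+G'(\bar u)(u_0-\bar u)\ge\tau$ in $\bar\Omega$.*

We say that (P) has *quadratic growth* at $\bar u$ if, for some $\beta,\delta>0$,

$$
f(u)\ge f(\bar u)+\beta\|u-\bar u\|^2\quad\text{for all }u\in B_\delta\text{ with }G(u)\ge y_c. \tag{6}
$$

## 3 Regularization and inner variations

### 3.1 The regularized problem

A control $u\in U_{ad}$ is a *stationary point* of (P$_\gamma$) if $(u,\lambda)$ with $\lambda=\gamma g_-$ is a stationary pair. Every local solution has this property. The remainder of the penalty is

$$
R_\gamma(g,\psi)=\frac\gamma2\|(g+\psi)_-\|^2-\frac\gamma2\|g_-\|^2+(\lambda,\psi).
$$

Its integrand lies between $0$ and $\frac\gamma2\psi^2$. Where $g<0$, it equals $\frac\gamma2\psi^2$ if $g+\psi\le0$, and $\lambda\psi-\frac12\lambda|g|\ge\frac12\lambda\psi$ otherwise. Hence

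$$
R_\gamma(g,\psi)\ge\frac12\int_\Omega\min\{\gamma\psi^2,\lambda|\psi|\}\,dx. \tag{7}
$$

If $u_k$ is a stationary point of (P$_{\gamma_k}$), the expansion of Lemma 2 holds for $f_{\gamma_k}$ with $t_k\langle\lambda_k,z_k\rangle$ replaced by $R_{\gamma_k}(g_k,t_kz_k)$.

For a fixed parameter, the usual arguments for Legendre forms (cf. [3, 8]) identify what is missing from (1). For a stationary point $u$ define

$$
\begin{aligned}
C_u&=\{h\in L^2(\Omega):h\ge0\text{ on }\{u=u_a\},\ h\le0\text{ on }\{u=u_b\},\ \zeta h=0\},\\
Q_u^\gamma(h)&=Q_{u,\lambda}(h)+\gamma\int_{\{g<0\}}z_h^2\,dx+\gamma\int_{\{g=0\}}\big((z_h)_-\big)^2dx.
\end{aligned}
$$

**Proposition 1.** *If $Q^\gamma_u>0$ on $C_u\setminus\{0\}$, then (P$_\gamma$) has quadratic growth in an $L^2$-neighborhood of $u$. Conversely, quadratic growth with constant $\beta$ implies $Q_u^\gamma(h)\ge2\beta\|h\|^2$ on $C_u$.*

*Proof.* For $0<t_k\to0$ and $h_k\rightharpoonup h$, Lemma 2 and dominated convergence give

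$$
f_\gamma(u+t_kh_k)-f_\gamma(u)=t_k(\zeta,h_k)+\tfrac12t_k^2\big(Q_u^\gamma(h)+\nu\|h_k\|^2-\nu\|h\|^2+o(1)\big).
$$

If growth fails, there are $u+t_kh_k\in U_{ad}$ with $\|h_k\|=1$ for which the left side is at most $t_k^2/k$. Then $(\zeta,h_k)\to0$, so $h\in C_u$ and $Q_u^\gamma(h)+\nu(1-\|h\|^2)\le0$. This contradicts the hypothesis. For the converse, take $h\in C_u$ and $h_k=(\Pi(u+t_kh)-u)/t_k$. Then $h_k\to h$ in $L^2(\Omega)$ and $\zeta h_k=0$. $\square$

This contains [14, Theorem 5], as the proof does not use the continuity of $y_c$. It gives no control of the constants as $\gamma\to\infty$, which is our concern from now on.

**Lemma 3.** *Let Assumption 2 hold, let $\gamma_k\to\infty$, and let $u_k$ be stationary points of (P$_{\gamma_k}$) with $u_k\to\bar u$ in $L^2(\Omega)$. Then $\|\lambda_k\|^2/\gamma_k\to0$, and a subsequence of $(u_k,\lambda_k)$ converges to $(\bar u,\mu)$ with $\mu\in\Lambda$.*

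*Proof.* For large $k$ we have $G'(u_k)(u_0-u_k)\ge\tau/2$ on $\{g_k<0\}$. Thus (4) with $v=u_0$ yields

$$
\tfrac\tau2\|\lambda_k\|_{L^1(\Omega)}\le f'(u_k)(u_0-u_k)\le c.
$$

Since $g_k\to\bar g$ uniformly, every weak-$*$ limit of $\lambda_k$ is supported in $K$, and $\|\lambda_k\|^2/\gamma_k\le\|\lambda_k\|_{L^1(\Omega)}\|(g_k)_-\|_\infty\to0$. $\square$

### 3.2 Inner variations

Fix an open set $\omega\subset\Omega$ such that

$$
a_{ij}\in C^3(\omega),\qquad d\in C^2(\omega\times\mathbb R),\qquad y_c\in H^4_{loc}(\omega),
$$

and let $X=C_c^\infty(\omega;\mathbb R^N)$. The choice $\omega=\emptyset$, $X=\{0\}$ is allowed, so this places no restriction on the data.

For a stationary pair, $\rho:=d(\cdot,y)+Ay_c$ belongs to $H^2_{loc}(\omega)$, because $y\in H^2_{loc}\subset W^{1,4}_{loc}$. Since $Ag=u-\rho$, Lemma 1 gives $g\in H^3_{loc}(\omega)\subset C^1(\omega)$. If stationary pairs converge to $(\bar u,\mu)$, the same estimates show that

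$$
g_k\rightharpoonup\bar g\ \text{ in }H^3_{loc}(\omega),\qquad\rho_k\rightharpoonup\bar\rho\ \text{ in }H^2_{loc}(\omega). \tag{8}
$$

For $\xi\in X$ and small $|t|$, the map $T_t=\mathrm{id}+t\xi$ is a diffeomorphism that maps $\operatorname{supp}\xi$ onto itself and fixes all other points. Put $S_t\psi=\psi\circ T_t-\psi$. For a stationary pair, $h\in L^2(\Omega)$ and $z\in C(\bar\Omega)$, define

$$
E(t;h,z)=-\big\langle\lambda,\,S_t(g+tz)-t\,\xi\cdot\nabla g\big\rangle-\big(\zeta,S_t(u+th)\big). \tag{9}
$$

**Lemma 4.** *For each $\xi\in X$ there are $t_\xi,c_\xi>0$, depending only on $\xi$, such that the following holds for $0<t<t_\xi$, $u+th\in U_{ad}$ and $z\in C(\bar\Omega)$.*

*(a) If $u$ is a stationary point of (P$_\gamma$), then*

$$
t(\zeta,h)+R_\gamma(g,tz)\ge E(t;h,z)-c_\xi t^2\|\lambda\|^2/\gamma.
$$

*(b) If $(u,\lambda)=(\bar u,\mu)$ with $\mu\in\Lambda$, and $\bar g+tz\ge0$, then $t(\bar\zeta,h)+t\langle\mu,z\rangle\ge E(t;h,z)$.*

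*Proof.* Put $v=u+th$ and $W=g+tz$. Since $v\circ T_t\in U_{ad}$, (4) gives $t(\zeta,h)\ge-(\zeta,S_tv)$ in both cases.

(a) For $s\in\mathbb R$, $l\ge0$ and $m>0$ we have $\frac m2s_-^2\ge-ls-\frac{l^2}{2m}$. A change of variables therefore gives

$$
\frac\gamma2\|W_-\|^2=\frac\gamma2\int_\Omega\big((W\circ T_t)_-\big)^2\det DT_t\,dx\ge-(\lambda,W\circ T_t)-\frac1{2\gamma}\int_\Omega\frac{\lambda^2}{\det DT_t}\,dx .
$$

As $\frac\gamma2\|g_-\|^2=-(\lambda,g)-\frac1{2\gamma}\|\lambda\|^2$, we obtain

$$
R_\gamma(g,tz)\ge-(\lambda,S_tW)+\frac1{2\gamma}\int_\Omega\lambda^2\Big(1-\frac1{\det DT_t}\Big)dx.
$$

The bracket equals $t\operatorname{div}\xi+O(t^2)$ uniformly in $x$. The claim now follows from

$$
\frac1{2\gamma}\int_\Omega\lambda^2\operatorname{div}\xi\,dx=-\frac\gamma2\int_\Omega\xi\cdot\nabla(g_-^2)\,dx=(\lambda,\xi\cdot\nabla g).
$$

(b) Use $W\circ T_t\ge0$, together with $\bar g=0$ on $K$ and $\nabla\bar g=0$ on $K\cap\omega$. $\square$

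### 3.3 The curvature term

We want to pass to the limit in $E/t^2$. This cannot be done term by term in (9), because the multipliers converge only weakly-$*$ and the gradients of the $z_k$ need not converge uniformly. The next result resolves this.

**Proposition 2.** *Let $\mu\in\Lambda$, $\xi\in X$ and $h\in L^2(\Omega)$, and let $\bar E$ be (9) for the pair $(\bar u,\mu)$. Then the limit*

$$
\kappa_\mu(h,\xi):=\lim_{t\downarrow0}2t^{-2}\bar E(t;h,z_h) \tag{10}
$$

*exists in $\mathbb R$. Moreover, let stationary pairs $(u_k,\lambda_k)$ converge to $(\bar u,\mu)$, let $0<t_k\to0$ and $h_k\rightharpoonup h$, and define $z_k$ by (5). Then the corresponding functionals $E_k$ satisfy*

$$
\liminf_{k\to\infty}\Big(2t_k^{-2}E_k(t_k;h_k,z_k)+\nu\|h_k\|^2\Big)\ge\kappa_\mu(h,\xi)+\nu\|h\|^2. \tag{11}
$$

*Proof.* We treat two situations at once: the sequences in (11), and the constant sequences $(u_k,\lambda_k,h_k,z_k)=(\bar u,\mu,h,z_h)$ with arbitrary $0<t_k\to0$. We write $t=t_k$.

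The function $r_k:=h_k-Az_k$ equals $z_k\int_0^1d_y(\cdot,y_k+stz_k)\,ds$ in the first situation and $d_y(\cdot,\bar y)z_h$ in the second. It is thus bounded in $H^1_{loc}(\omega)$, and

$$
z_k\rightharpoonup z_h\ \text{ in }H^2_{loc}(\omega),\qquad r_k\rightharpoonup r:=h-Az_h\ \text{ in }H^1_{loc}(\omega). \tag{12}
$$

*Step 1: Difference quotients.* Let $\psi_k\rightharpoonup\psi$ in $H^m_{loc}(\omega)$. For $m=0,1,2$, respectively, we have, weakly in $L^2(\operatorname{supp}\xi)$,

$$
\psi_k\circ T_t\rightharpoonup\psi,\qquad\frac{S_t\psi_k}t\rightharpoonup\xi\cdot\nabla\psi,\qquad\frac{S_t\psi_k-t\,\xi\cdot\nabla\psi_k}{t^2}\rightharpoonup\frac12D^2\psi[\xi,\xi]. \tag{13}
$$

The first limit follows by a change of variables. It implies the other two, since the quotients equal $\int_0^1\xi\cdot(\nabla\psi_k)\circ T_{st}\,ds$ and $\int_0^1(1-s)((D^2\psi_k)\circ T_{st})[\xi,\xi]\,ds$. For constant sequences the limits are strong. If in addition $\psi\in H^{m+l}_{loc}(\omega)$, the two quotients converge strongly in $H^l$.

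*Step 2: Completing the square.* Put $W_k=g_k+tz_k$ and $v_k=u_k+th_k$, so that $v_k-AW_k=\rho_k+tr_k$ in $\omega$. Define the commutator

$$
C_t\psi=A(\psi\circ T_t)-(A\psi)\circ T_t.
$$

Equation (3) with $\psi=S_tW_k$ gives

$$
-\langle\lambda_k,S_tW_k\rangle-(\zeta_k,S_tv_k)=(q_k,S_tW_k)+\big(p_k,C_tW_k-S_t(\rho_k+tr_k)\big)-\nu(u_k,S_tv_k).
$$

Let $j_t=\det D(T_t^{-1})-1$ and $\tilde h_k=(v_k\circ T_t-u_k)/t=h_k\circ T_t+S_tu_k/t$. Expanding the squares shows that

$$
t^2\|\tilde h_k\|^2-t^2\|h_k\|^2=\int_\Omega j_tv_k^2\,dx-2(u_k,S_tv_k).
$$

Consequently,

$$
E_k(t;h_k,z_k)+\frac\nu2t^2\|h_k\|^2=\frac\nu2t^2\|\tilde h_k\|^2+t\langle\lambda_k,\xi\cdot\nabla g_k\rangle+\Theta_k, \tag{14}
$$

where

$$
\Theta_k=(q_k,S_tW_k)+\big(p_k,C_tW_k-S_t(\rho_k+tr_k)\big)-\frac\nu2\int_\Omega j_tv_k^2\,dx .
$$

*Step 3: Expansion of $\Theta_k$.* The chain rule and $a_{ij}\in C^3(\omega)$ give

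$$
C_t\psi=\sum_{1\le|\alpha|\le2}\big(tc_\alpha'+t^2c_\alpha''+o(t^2)\big)\,(\partial^\alpha\psi)\circ T_t,\qquad j_t=-t\operatorname{div}\xi+t^2j''+o(t^2).
$$

All coefficients are continuous and supported in $\operatorname{supp}\xi$, and the remainders are uniform in $x$. Differentiation at $t=0$ identifies

$$
C'\psi:=\sum c'_\alpha\partial^\alpha\psi=A(\xi\cdot\nabla\psi)-\xi\cdot\nabla(A\psi).
$$

From (8), (12) and (13) we obtain the following limits, the first three weakly in $L^2(\Omega)$:

$$
\begin{aligned}
t^{-2}\big(S_tW_k-t\,\xi\cdot\nabla g_k\big)&\rightharpoonup\tfrac12D^2\bar g[\xi,\xi]+\xi\cdot\nabla z_h,\\
t^{-2}\big(S_t(\rho_k+tr_k)-t\,\xi\cdot\nabla\rho_k\big)&\rightharpoonup\tfrac12D^2\bar\rho[\xi,\xi]+\xi\cdot\nabla r,\\
t^{-2}\big(C_tW_k-t\,C'g_k\big)&\rightharpoonup\sum\big(c'_\alpha\,\xi\cdot\nabla\partial^\alpha\bar g+c''_\alpha\partial^\alpha\bar g\big)+C'z_h,\\
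t^{-2}\int_\Omega\big(j_tv_k^2+t\,u_k^2\operatorname{div}\xi\big)dx&\to\int_\Omega\big(j''\bar u^2-2\bar uh\operatorname{div}\xi\big)dx.
\end{aligned}
$$

Since $p_k$ and $q_k$ converge strongly in $L^2(\Omega)$, it follows that $\Theta_k=t\,\Theta_k'+t^2(b+o(1))$. Here $b\in\mathbb R$ depends only on $\bar u,\mu,h,\xi$, and

$$
\Theta_k'=(q_k,\xi\cdot\nabla g_k)+(p_k,C'g_k-\xi\cdot\nabla\rho_k)+\frac\nu2\int_\Omega u_k^2\operatorname{div}\xi\,dx.
$$

We use $Ag_k+\rho_k=u_k$ and integrate by parts in the last term. Then (3) with $\psi=\xi\cdot\nabla g_k\in H^2(\Omega)$ and Lemma 1 give

$$
\Theta_k'=(q_k,\xi\cdot\nabla g_k)+\big(p_k,A(\xi\cdot\nabla g_k)\big)-(\zeta_k,\xi\cdot\nabla u_k)=-\langle\lambda_k,\xi\cdot\nabla g_k\rangle .
$$

The first order terms in (14) thus cancel exactly for each $k$, and

$$
2t^{-2}E_k(t;h_k,z_k)+\nu\|h_k\|^2=2b+\nu\|\tilde h_k\|^2+o(1).
$$

*Step 4: The limit.* By Lemma 1 and (13), $\tilde h_k\rightharpoonup h+\xi\cdot\nabla\bar u$ in $L^2(\Omega)$, with strong convergence for the constant sequences. Hence the limit (10) exists, and

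$$
\kappa_\mu(h,\xi)+\nu\|h\|^2=2b+\nu\|h+\xi\cdot\nabla\bar u\|^2.
$$

Weak lower semicontinuity of the norm now gives (11). $\square$

We will need $\kappa_\mu$ on the subspace

$$
V_\mu=\{h\in L^2(\Omega):\ \bar\zeta h=0\text{ a.e.},\ \ z_h=0\text{ on }\operatorname{supp}\mu\}.
$$

Below, *polar* means of zero $H^1$-capacity, *q.e.* means outside a polar set, and $H^1$-functions are identified with their quasi-continuous representatives.

**Lemma 5.** *Let $\mu\in\Lambda$ and $h\in V_\mu$. Let $O\subset\omega$ be open, with $\bar\zeta=0$ a.e. in $O$, or $\bar\zeta>0$ a.e. in $O$, or $\bar\zeta<0$ a.e. in $O$. Then*

$$
\kappa_\mu(h,\xi)=-\int\big(2\,\xi\cdot\nabla z_h+D^2\bar g[\xi,\xi]\big)\,d\mu\qquad\forall\xi\in C_c^\infty(O;\mathbb R^N). \tag{15}
$$

*In the first case, $\mu$ vanishes on polar subsets of $O$.*

*Proof.* In the first case the second term of (9) vanishes. Moreover $\bar p=-\nu\bar u\in H^1(O)$, so $\mu|_O\in H^{-1}(O)$ by (3). Such a measure vanishes on polar sets and acts on $H_0^1(O)$ by integration [3, Section 6.4]. The relevant quotients (13) of $z_h\in H^2_{loc}$ and $\bar g\in H^3_{loc}$ converge in $H^1_0(O)$, which gives (15).

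In the other cases, $\bar u$ is constant and $h=0$ in $O$, so the second term of (9) vanishes again. Interior regularity gives $z_h\in H^3_{loc}(O)\subset C^1(O)$ and $\bar g\in H^4_{loc}(O)\subset C^2(O)$, and Taylor's formula applies. $\square$

## 4 Uniform sufficient optimality conditions for the Moreau-Yosida approximation

Our second order condition refers to the unregularized problem only.

**Assumption 3.** *For every $\mu\in\Lambda$ and every $h\in V_\mu\setminus\{0\}$ there is $\xi\in X$ such that*

$$
Q_\mu(h)+\kappa_\mu(h,\xi)>0.
$$

**Remark 1.** Since $\kappa_\mu(h,0)=0$, it is enough that $Q_\mu>0$ on $V_\mu\setminus\{0\}$ for all $\mu\in\Lambda$. In particular, the hypotheses of [14, Corollary 3] imply Assumption 3, with no additional smoothness.

**Remark 2.** The use of a subspace rather than the critical cone has a reason that is visible in finite dimensions. The function $x_0(1+x_1+x_2)+\frac12(x_1^2+x_2^2)+2x_1x_2$ has quadratic growth at $0$ on $\{x\ge0\}$. If the constraint $x_0\ge0$ is replaced by the penalty $\frac\gamma2((x_0)_-)^2$ with $\gamma>1$, there are two minimizers, $(-1,1,0)/(\gamma-1)$ and $(-1,0,1)/(\gamma-1)$. So the analogue of (2) fails.

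**Proposition 3.** *Under Assumptions 1–3 there are $\beta,\delta,\gamma_0>0$ such that*

*(a) inequality (2) holds for every $\gamma\ge\gamma_0$ and every stationary point $\bar u_\gamma\in B_\delta$ of (P$_\gamma$);*

*(b) inequality (6) holds.*

*Proof.* Suppose that (a) fails for all choices of the constants. Then there are $\gamma_k\to\infty$, stationary points $u_k\to\bar u$ of (P$_{\gamma_k}$), and controls $u_k+t_kh_k\in U_{ad}$ with $\|h_k\|=1$, $0<t_k\to0$ and

$$
f_{\gamma_k}(u_k+t_kh_k)<f_{\gamma_k}(u_k)+t_k^2/k .
$$

By Lemma 3 we may assume that $(u_k,\lambda_k)$ converges to $(\bar u,\mu)$ with $\mu\in\Lambda$. With $z_k$ from (5), put $R_k=R_{\gamma_k}(g_k,t_kz_k)$.

If instead (b) fails, fix $\mu\in\Lambda$ and put $(u_k,\lambda_k)=(\bar u,\mu)$. We obtain feasible controls $\bar u+t_kh_k$ satisfying the same inequality for $f$. Then $z_k\ge0$ on $K$, and we put $R_k=t_k\langle\mu,z_k\rangle$.

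In both cases we may assume $h_k\rightharpoonup h$. Lemma 2 gives

$$
2t_k^{-2}\big(t_k(\zeta_k,h_k)+R_k\big)+\nu\|h_k\|^2+Q_\mu(h)-\nu\|h\|^2\le o(1). \tag{16}
$$

We have $\zeta_kh_k\ge0$ a.e., $R_k\ge0$ and $\|h_k\|=1$. Therefore (16) implies $h\ne0$ and

$$
\int_\Omega|\zeta_kh_k|\,dx\le ct_k,\qquad R_k\le ct_k^2 .
$$

We claim that $h\in V_\mu$. Since $\zeta_k\to\bar\zeta$ in $L^2(\Omega)$, the first bound gives $\int|\bar\zeta h_k|\,dx\to0$. Weak lower semicontinuity yields $\bar\zeta h=0$.

In case (b), the second bound gives $\langle\mu,|z_h|\rangle=0$. In case (a), put $\varepsilon_k=\max\{t_k,\|(g_k)_-\|_\infty\}\to0$. Then $\lambda_k\le\gamma_k\varepsilon_k$, and (7) yields

$$
\int_\Omega\lambda_k\min\{z_k^2,|z_k|\}\,dx\le2\varepsilon_kt_k^{-2}R_k\to0 .
$$

As $z_k\to z_h$ uniformly, we get $\langle\mu,\min\{z_h^2,|z_h|\}\rangle=0$. In both cases $z_h=0$ on $\operatorname{supp}\mu$, which proves the claim.

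Now choose $\xi$ for $\mu$ and $h$ by Assumption 3. Lemma 4, together with $\|\lambda_k\|^2/\gamma_k\to0$ in case (a), gives

$$
t_k(\zeta_k,h_k)+R_k\ge E_k(t_k;h_k,z_k)-o(t_k^2).
$$

Inserting this into (16) and using (11), we find $Q_\mu(h)+\kappa_\mu(h,\xi)\le0$, a contradiction. Both assertions persist when $\beta$ and $\delta$ are decreased, so common constants exist. $\square$

We can now state the main result.

**Theorem 2.** *Let Assumptions 1–3 hold. Then there are $\beta,\delta,\gamma_0>0$ such that, for every $\gamma\ge\gamma_0$, problem (P$_\gamma$) has exactly one stationary point $\bar u_\gamma$ in $B_\delta$, and*

$$
f_\gamma(u)\ge f_\gamma(\bar u_\gamma)+\beta\|u-\bar u_\gamma\|^2\qquad\forall u\in B_\delta .
$$

*Moreover, $\bar u_\gamma\to\bar u$ in $L^2(\Omega)$ as $\gamma\to\infty$.*

*Proof.* Take the constants of Proposition 3. If there were two stationary points in $B_\delta$, adding their growth inequalities would show that they coincide.

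For existence, let $\bar u_\gamma$ minimize the weakly lower semicontinuous functional $f_\gamma$ on the weakly compact set $B_\delta$. Then $f_\gamma(\bar u_\gamma)\le f(\bar u)$. Hence every weak limit point $w$ of $\bar u_\gamma$ as $\gamma\to\infty$ is feasible and satisfies $f(w)\le f(\bar u)$. By (6), $w=\bar u$. The states converge uniformly, so $f(\bar u_\gamma)\le f(\bar u)$ implies $\limsup\|\bar u_\gamma\|\le\|\bar u\|$, and the convergence is strong.

After increasing $\gamma_0$ we have $\|\bar u_\gamma-\bar u\|<\delta$. Thus $\bar u_\gamma$ is a local solution of (P$_\gamma$), hence stationary, and Proposition 3(a) applies. $\square$

The following counterpart of [14, Corollary 3] is a direct consequence.

**Corollary 1.** *Under Assumptions 1–3, the constants in Theorem 2 can be chosen so that $Q^\gamma_{\bar u_\gamma}(h)\ge2\beta\|h\|^2$ for all $\gamma\ge\gamma_0$ and $h\in C_{\bar u_\gamma}$, and so that $\gamma\mapsto\bar u_\gamma$ is Lipschitz continuous from $[\gamma_0,\infty)$ to $L^2(\Omega)$.*

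*Proof.* The first assertion follows from Proposition 1. For the second, take $\delta$ so small that $P(u)=\frac12\|(y_c-G(u))_+\|^2$ is Lipschitz on $B_\delta$. Adding (2) for $\gamma$ and $\gamma'$ gives

$$
2\beta\|\bar u_\gamma-\bar u_{\gamma'}\|^2\le(\gamma-\gamma')\big(P(\bar u_{\gamma'})-P(\bar u_\gamma)\big)\le c\,|\gamma-\gamma'|\,\|\bar u_\gamma-\bar u_{\gamma'}\|.\qquad\square
$$

## 5 Equivalence of the growth conditions

In this section we show that Assumption 3 is also necessary for the conclusion of Theorem 2, provided the active sets are regular in the following sense.

**Assumption 4.** *There is $\mu\in\Lambda$, and the following conditions hold.*

- *(Separation.) There are an open set $O$ with $K\subset O\Subset\omega$ and $\varepsilon_0>0$ such that $u_a+\varepsilon_0\le\bar u\le u_b-\varepsilon_0$ a.e. in $O$.*
- *(Strict complementarity.) We have $\operatorname{supp}\mu=K$, and $\bar\zeta\ne0$ a.e. on $\{\bar u=u_a\}\cup\{\bar u=u_b\}$.*
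- *(Nondegeneracy.) There is a compact set $K_0\subset K$, possibly empty, such that the contingent cone of $K$ spans $\mathbb R^N$ at q.e. point of $K_0$. Near each $x\in K_1:=K\setminus K_0$, the control $\bar u$ is of class $W^{1,s}$ for some $s>N$, and $\Delta\bar g(x)>0$.*

If $K$ is the closure of a Lipschitz subdomain, the last condition holds with $K_0=K$. For contact along a hypersurface, it asks for regularity of $\bar u$ and quadratic detachment of the state outside a compact polar set.

We may take $s\le6$. Then $A\bar g=\bar u-\bar\rho$ gives $\bar g\in W^{3,s}\subset C^2$ near each point of $K_1$, so $\Delta\bar g(x)$ is meaningful. Let $O_1\subset O\setminus K_0$ be a union of such neighborhoods covering $K_1$, and write $L=A+d_y(\cdot,\bar y)$.

Every multiplier has $\bar\zeta=0$ and $\bar p=-\nu\bar u$ in $O$, so $\Lambda=\{\mu\}$ by (3). Assumption 2 holds with $u_0=\bar u+tL\chi$ for small $t>0$, where $0\le\chi\in C_c^\infty(O)$ equals $1$ on $K$. For $z\in H^2(O)$ we define

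$$
\sigma(z)=\int_{K_1}\frac{|\nabla z|^2}{\Delta\bar g}\,d\mu\in[0,\infty].
$$

For smooth $\psi$ supported in a ball on which $\bar p\in W^{1,s}$, equation (3) and the embeddings of $H^1$ into $L^4$ and $L^{2s/(s-2)}$ give

$$
\langle\mu,\psi^2\rangle=-(\bar q,\psi^2)-a(\psi^2,\bar p)\le c\|\psi\|_{H^1}^2.
$$

By density and a partition of unity, for each compact $Z\subset O_1$,

$$
\int_Z\psi^2\,d\mu\le c_Z\|\psi\|^2_{H^1(O)}\qquad\forall\psi\in H^1(O). \tag{17}
$$

We use three facts from potential theory, for $N\in\{2,3\}$.

- **(F1)** Quasi every point is a Lebesgue point in the $L^4$-sense of a given $H^1$-function [1, Section 6.2].
- **(F2)** Sets of $\sigma$-finite $\mathcal H^{N-2}$-measure are polar [1, Section 5.1].
- **(F3)** Let $F$ be closed and $w\in H^2(\mathbb R^N)$, with $w=0$ on $F$ and $\nabla w=0$ q.e. on $F$. Then there are $\eta_j\in C_c^\infty(\mathbb R^N\setminus F)$ with $0\le\eta_j\le1$ and $\eta_jw\to w$ in $H^2$. This is Hedberg's theorem [10] in the form of [1, Theorem 9.1.3].

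**Lemma 6.** *Let $w_1,w_2$ be of class $H^2$ near a compact set $F$ and vanish on $F$. At q.e. $x\in F$, both functions are differentiable, and their gradients are linearly dependent and orthogonal to the contingent cone of $F$.*

*Proof.* By (F1) for $\nabla w_i$ and Morrey's inequality, $w_i$ is differentiable q.e., with derivative given by the quasi-continuous gradient. At such points of $F$ the gradient annihilates the contingent cone.

Where the two gradients are independent, this cone lies in a subspace of dimension $N-2$. For $N=2$, such points are isolated in $F$, so there are only countably many. For $N=3$, each such point $x$ admits an integer $j$ and a vector $e$ from a fixed countable dense subset of the unit sphere such that

$$
|x'-x|\le2|e\cdot(x'-x)|\quad\text{for all }x'\in F\text{ with }|x'-x|<1/j.
$$

The points with the same $e$ and $j$ in a set of diameter less than $1/j$ lie on a Lipschitz curve. In both cases (F2) applies. $\square$

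**Lemma 7.** *Let Assumption 4 hold, let $z\in H^2(O)$ vanish on $K$ with $\sigma(z)<\infty$, and let $\varepsilon>0$. Then there are a compactly supported $e\in H^2(O)$ and $\xi\in C_c^\infty(O_1;\mathbb R^N)$ such that*

$$
\|e\|_{H^2}\le\varepsilon,\qquad z+e+\xi\cdot\nabla\bar g=0\ \text{ near }K,\qquad\int D^2\bar g[\xi,\xi]\,d\mu\le\sigma(z)+\varepsilon .
$$

*Proof.* By Lemma 6 and nondegeneracy, $\nabla z=0$ q.e. on $K_0$. Take $\chi\in C_c^\infty(O)$ with $\chi=1$ near $K$, and apply (F3) to $\chi z$ and $K_0$. The functions $(1-\chi+\chi\eta_j)z$ converge to $z$ in $H^2(O)$ and vanish near $K_0$. Their gradients equal $\eta_j\nabla z$ q.e. on $K$, so $\sigma$ does not increase. We may therefore assume that $K'=K\cap\operatorname{supp}z$ is a compact subset of $K_1$.

Let $x\in K'$. Some $\partial_{ii}\bar g(x)$ is positive, say for $i=N$. Then $\Psi=(x_1,\dots,x_{N-1},\partial_N\bar g)$ is a $C^1$-diffeomorphism near $x$. Choose a small ball $B$ centered at $\Psi(x)\in\{x_N=0\}$ such that $U=\Psi^{-1}(B)\Subset O_1$. The second derivatives of $\Psi$ and $\Psi^{-1}$ are in $L^s$ with $s>N$, so composition with these maps is bounded in $H^2$. Since $\nabla\bar g=0$ on $K$, the set $F=\Psi(K\cap\bar U)$ lies in $\{x_N=0\}$.

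For $\vartheta\in C_c^\infty(U)$, split $(\vartheta z)\circ\Psi^{-1}$ into its even and odd parts with respect to $x_N$. Both have compact support in $B$ and vanish on $F$.

- By Lemma 6 with $w_2=x_N$, the gradient of the even part is parallel to the $x_N$-axis q.e. on $F$. By symmetry it is then zero q.e. on $F$. By (F3), the even part is an $H^2$-limit of functions with compact support in $B\setminus F$.
- By mollification with a radial kernel, the odd part is an $H^2$-limit of smooth odd functions. These have the form $x_N\hat\varphi$ with $\hat\varphi\in C_c^\infty(B)$.

We transform back and mollify $\hat\varphi\circ\Psi$, using that $H^2$ is an algebra. This shows that $\vartheta z$ is an $H^2$-limit of functions $\varphi\,\partial_N\bar g+w$, where $\varphi\in C_c^\infty(U)$ and $w$ has compact support in $U\setminus K$.

A finite partition of unity near $K'$ now gives $e_j\to0$ in $H^2$, supported in a fixed compact subset of $O_1$, and $\xi_j\in C_c^\infty(O_1;\mathbb R^N)$ with $z+e_j=-\xi_j\cdot\nabla\bar g$ near $K$. By (17), $\sigma(z+e_j)\to\sigma(z)$.

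On $K_1$ we have $\nabla(z+e_j)=-D^2\bar g\,\xi_j$. Lemma 6, applied to pairs of first derivatives of $\bar g$, shows that $D^2\bar g$ has rank one q.e. on $K_1$, hence $\mu$-a.e. there. At these points $|D^2\bar g\,\xi_j|^2/\Delta\bar g=D^2\bar g[\xi_j,\xi_j]$. Thus $\int D^2\bar g[\xi_j,\xi_j]\,d\mu=\sigma(z+e_j)$, and we take $j$ large. $\square$

**Proposition 4.** *Under Assumptions 1 and 4, the growth condition (6) implies $Q_\mu(h)+\sigma(z_h)\ge2\beta\|h\|^2$ for all $h\in V_\mu$.*

*Proof.* Let $h\in V_\mu$ with $\sigma(z_h)<\infty$. By strict complementarity, $z_h=0$ on $K$. Take $e$ and $\xi$ from Lemma 7, and put $\hat h=h+Le$. Letting $\varepsilon\to0$, we see that it suffices to prove

$$
Q_\mu(\hat h)+\int D^2\bar g[\xi,\xi]\,d\mu\ge2\beta\|\hat h\|^2. \tag{18}
$$

Put $m=\hat h+L(\xi\cdot\nabla\bar g)$. Then $z_m=z_h+e+\xi\cdot\nabla\bar g$ vanishes near $K$. Choose $\chi\in C_c^\infty(O)$ with $\chi=1$ near $K$ and $\chi z_m=0$. Since $m=h$ outside $O$, separation and strict complementarity give $m=0$ a.e. where a control bound is active. Hence the functions

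$$
m_j=m\,\mathbf 1_{\{|m|\le j,\ u_a+1/j\le\bar u\le u_b-1/j\}}
$$

converge to $m$ in $L^2(\Omega)$. For fixed $j$ and small $t>0$ define

$$
\tilde y_t=G(\bar u+tm_j),\qquad\psi_t=S_{-t}\bar g-\chi(\tilde y_t-\bar y),\qquad y_t=\tilde y_t+\psi_t .
$$

As $\psi_t\in H^2(\Omega)$ has compact support in $O$, we have $y_t=G(v_t)$ with

$$
v_t=\bar u+tm_j+A\psi_t+d(\cdot,y_t)-d(\cdot,\tilde y_t).
$$

We check that $v_t$ is feasible for small $t$. Where $\chi=1$, we have $y_t-y_c=\bar g\circ T_{-t}\ge0$. Elsewhere $\bar g$ is bounded away from zero and $y_t\to\bar y$ uniformly. Outside $O$, the control $v_t=\bar u+tm_j$ respects the bounds. Next, $A(\tilde y_t-\bar y)=O(t)$ in $L^\infty(\Omega)$, so $\tilde y_t-\bar y=O(t)$ in $C^1(\bar O)$. Together with $\bar g\in C^2(O_1)$, this gives $\|A\psi_t\|_\infty\to0$. Thus $\|v_t-\bar u\|_\infty\to0$, and the bounds hold in $O$ as well.

Furthermore, $\bar\zeta(v_t-\bar u)=0$ a.e., and $\psi_t/t\to-\xi\cdot\nabla\bar g-\chi z_{m_j}$ in $H^2(\Omega)$. Therefore

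$$
(v_t-\bar u)/t\to h_j:=m_j-L(\xi\cdot\nabla\bar g+\chi z_{m_j})\quad\text{in }L^2(\Omega).
$$

Lemma 2 and Taylor's formula give

$$
f(v_t)-f(\bar u)=\langle\mu,\bar g\circ T_{-t}\rangle+\frac{t^2}2Q_\mu(h_j)+o(t^2)=\frac{t^2}2\Big(\int D^2\bar g[\xi,\xi]\,d\mu+Q_\mu(h_j)\Big)+o(t^2).
$$

By (6), inequality (18) holds with $h_j$ in place of $\hat h$. Finally, $\chi z_{m_j}\to\chi z_m=0$ in $H^2(\Omega)$, so $h_j\to\hat h$. $\square$

**Theorem 3.** *Under Assumptions 1 and 4 the following statements are equivalent.*

*(i) Problem (P) has quadratic growth at $\bar u$.*

*(ii) $Q_\mu(h)+\sigma(z_h)>0$ for all $h\in V_\mu\setminus\{0\}$.*

*(iii) Assumption 3 holds.*

*(iv) The conclusion of Theorem 2 holds.*

*Proof.* Proposition 4 shows that (i) implies (ii).

Assume (ii). On $K_1$ the matrix $D^2\bar g$ is positive semidefinite, so $D^2\bar g[\xi,\xi]\le\Delta\bar g\,|\xi|^2$. For $\xi\in C_c^\infty(O_1;\mathbb R^N)$, Lemma 5 gives

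$$
\kappa_\mu(h,\xi)\ge-\int\big(2\,\xi\cdot\nabla z_h+\Delta\bar g\,|\xi|^2\big)\,d\mu .
$$

Let $Z\subset K_1$ be compact. By (17), we can approximate $-\mathbf 1_Z\nabla z_h/\Delta\bar g$ in $L^2(\mu)$ by such fields, with supports in a fixed compact subset of $O_1$. Exhausting $K_1$ by sets $Z$, we get $\sup_\xi\kappa_\mu(h,\xi)\ge\sigma(z_h)$. This proves (iii).

Theorem 2 shows that (iii) implies (iv). Finally, if (iv) holds, every feasible $u\in B_\delta$ satisfies $f(u)=f_\gamma(u)\ge f(\bar u_\gamma)+\beta\|u-\bar u_\gamma\|^2$. Letting $\gamma\to\infty$ gives (i). $\square$

## 6 An example

We construct a problem in which uniform growth depends on the curvature term. Let $\Omega=\omega$ be the unit disk and

$$
A=-\Delta,\quad d(y)=e^y-1-M,\quad\nu=1,\quad y_c=0,\quad u_a=-M-1,\quad u_b=-M+1,
$$

with a constant $M$ chosen below. Let $\phi$ be the first nonconstant radial Neumann eigenfunction, with $-\Delta\phi+\phi=\ell\phi$. Its zero set is a single circle $\Sigma=\{|x|=r_0\}\subset\Omega$, on which $\nabla\phi\neq0$.

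Choose a function $g_0$ that is smooth and positive off $\Sigma$, constant near $\Gamma$, and equal to $\frac12\varrho^2+\frac1{12}|\varrho|^3$ near $\Sigma$, where $\varrho=|x|-r_0$. Then $\Delta g_0$ is Lipschitz, $\Delta g_0=1$ on $\Sigma$, and $\Delta^2g_0-\mathcal H^1|_\Sigma\in L^\infty(\Omega)$. For small $\varepsilon>0$ put

$$
\bar y=\varepsilon g_0,\quad\bar u=-\Delta\bar y+d(\bar y),\quad\bar p=-\bar u,\quad\mu=\varepsilon\mathcal H^1|_\Sigma,\quad y_d=\bar y-\mu+\Delta\bar p-e^{\bar y}\bar p .
$$

The singular parts cancel, so $y_d\in L^\infty(\Omega)$. The control bounds are inactive and $\mu\in\Lambda$. Assumption 4 holds with $K=K_1=\Sigma$, and $\sigma(z)=\int_\Sigma|\nabla z|^2ds$ does not depend on $\varepsilon$.

The map $h\mapsto z_h$ identifies $V_\mu$ with

$$
\mathcal Z=\{z\in H^2(\Omega):\partial_nz=0\text{ on }\Gamma,\ z=0\text{ on }\Sigma\}.
$$

As $\varepsilon\to0$, we have $\bar y\to0$ and $\bar p\to M$ uniformly. Hence $Q_\mu$, as a form on $\mathcal Z$, converges in norm to

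$$
Q^M(z)=\|-\Delta z+z\|^2-(M-1)\|z\|^2 .
$$

On each component of $\Omega\setminus\Sigma$, the function $\phi$ has one sign. It is therefore the principal eigenfunction there, with a Dirichlet condition on $\Sigma$. Thus, for $z\in\mathcal Z$,

$$
\|-\Delta z+z\|\,\|z\|\ge\|\nabla z\|^2+\|z\|^2\ge\ell\|z\|^2 .
$$

Equality forces $z$ to be a multiple of $\phi$ on each component. The two multiples agree because $z\in H^2(\Omega)$.

For $M_0=1+\ell^2$, the form $Q^{M_0}$ is thus nonnegative on $\mathcal Z$ with kernel $\mathbb R\phi$. Since $\sigma(\phi)>0$, the form $Q^{M_0}+\sigma$ is positive definite. It is a compact perturbation of the square of an equivalent norm, hence coercive.

Fix $M>M_0$ close to $M_0$, and then $\varepsilon$ small. Then statement (ii) of Theorem 3 holds, while

$$
Q_\mu(h_*)<0\qquad\text{for }h_*=-\Delta\phi+e^{\bar y}\phi\in V_\mu .
$$

By Theorem 3, the regularized problems have locally unique stationary points $\bar u_\gamma\to\bar u$ with the uniform growth (2). By Lemma 3 and $\Lambda=\{\mu\}$, the left side of (1) at $h_*$ converges to $Q_\mu(h_*)<0$. So the hypothesis of [14, Theorem 5] fails for all large $\gamma$. Since $h_*$ is a critical direction, positivity of the Hessian on the critical cone of (P) fails as well.

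## 7 Conclusions

Under a linearized Slater condition, a second order condition for (P) that includes the curvature of the state constraint gives quadratic growth and uniqueness of stationary points for the Moreau-Yosida problems. For large $\gamma$, the growth constant and the neighborhood do not depend on $\gamma$. Under the smoothness, separation, strict complementarity and nondegeneracy hypotheses of Section 5, this behavior is equivalent to quadratic growth for (P).

The constants come from an indirect argument and are not explicit. The curvature term uses only interior points where the data are smooth. Contact at the boundary and overlapping active sets are admitted in Theorem 2, but necessity is not claimed in those cases.
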